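# Exact Dynamic Discretization Discovery for the Continuous Time Inventory Routing Problem with Multi-Stop Routes

Claude

*Autonomous unpublished manuscript*

## Abstract

Dynamic Discretization Discovery (DDD) solves a continuous time problem through a sequence of time indexed relaxations. For the Continuous Time Inventory Routing Problem (CIRP), the existing exactness theorem covers feasible instances with out-and-back routes, and asserts that some unspecified tolerance works. We give a DDD algorithm for the CIRP with arbitrary routes, under rational data, constant usage rates and travel costs only. It has no tolerance, and it always returns an optimal plan or proves infeasibility. Choose units in which usage rates are integers at most $U$ and all travel and consumption times, and the horizon $H$, are integers. Let $K$ and $R$ bound the numbers of visits and of customer-to-customer legs in some optimal plan; such bounds can be read from the data. The algorithm uses at most $HK+1$ time points per location when $R=0$, and at most $HK^2(2U)^{2R}+1$ in general. The exponential factor is necessary. On some symmetric metric instances with $n$ customers, polynomially bounded data and at most two stops per route, our relaxation needs $2^{\Omega(n\log n)}$ time points to reach the optimal value. This matches the upper bound up to the constant in the exponent.

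## 1 Introduction

Many planning problems ask when activities should take place. Time indexed integer programs are a natural way to model them, but a coarse discretization may exclude every optimal solution and a fine one may be too large to use. Dynamic Discretization Discovery (DDD), due to Boland et al. (2017), solves a relaxation on a few time points and adds points where the solution is inconsistent. The usual proof that DDD terminates relies on a known finite set of times that contains an optimal solution.

The Continuous Time Inventory Routing Problem (CIRP) does not come with such a set. In this problem, vehicles refill tanks that empty at constant rates. Delivery times and quantities are continuous and constrain each other. Moreover, two vehicles may not be at a customer at the same instant, which is a strict inequality on time.

Lagos et al. (2022) developed a DDD algorithm for the case of out-and-back routes (CIRP-OB). Their main theorem, Theorem 3, states that for every feasible instance there is a tolerance $\epsilon>0$ with which the algorithm finds an optimal solution. The theorem gives no value for $\epsilon$, and hence no bound in terms of the data on the number of iterations. It does not cover infeasible instances. Its authors propose routes with two or three customers as the next case to study.

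We treat routes with any number of customers. Throughout, the data are rational, usage rates are constant and only travel is charged. The parameters $H,K,R,U$ are those of the abstract and are defined in Section 3. We

- identify an explicit finite set of times that contains an optimal plan (Theorem 1);
- give a DDD algorithm without a tolerance that is exact on every CIRP instance, feasible or not. With $n$ customers, it solves at most $(n+1)HK+1$ integer programs for the CIRP-OB and at most $(n+1)HK^2(2U)^{2R}+1$ in general (Theorem 2);
- prove that two stops per route can force $2^{\Omega(n\log n)}$ time points in our relaxation, and in any set of times fixed independently of the travel times (Theorem 3); and
- show that the earlier algorithm, with its basic lower bound model and without its optional inequalities, can fail for every $\epsilon>0$ (Proposition 5). A change of model is therefore useful even for out-and-back routes.

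Section 2 reviews related work and Section 3 defines the problem. Section 4 constructs the candidate times, Section 5 the relaxation, and Section 6 the algorithm. Section 7 contains the lower bounds, and Section 8 discusses what remains open. The longer proofs are in Appendix A.

## 2 Literature Review

Inventory routing in continuous time goes back to the work of Bell et al. (1983) on industrial gases. Lagos et al. (2020) formalized the CIRP, proved that a feasible instance has a rational optimal solution, and developed lower and upper bound models on uniform grids. Lagos et al. (2022), the work closest to ours, added dynamic refinement for out-and-back routes. We take from it the feasibility check model, the enlargement of storage capacities in the relaxation, and the division of refinement into three kinds of correction.

Boland and Savelsbergh (2019) survey DDD. Our nodes represent intervals of time, as in the algorithm of Marshall et al. (2021) for service network design. Van Dyk and Koenemann (2023) handle node storage on general graphs and bound the number of iterations for packet routing, where integer times suffice. Helber et al. (2026) study how to choose small refinements in service network design. We know of no earlier exactness theorem for DDD on the CIRP with multi-stop routes, and of no lower bound on the number of time points this problem needs.

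A different approach indexes variables by visits and keeps time continuous; see Agra et al. (2022) and Wang et al. (2025). Such formulations use no time discretization, so our lower bounds do not concern them.

Our tools are classical: total unimodularity, Cramer's rule and continued fractions (Schrijver 1986). The instances in Theorem 3 encode a cycle of two-variable inequalities whose multipliers have product one, a loop of the kind studied by Shostak (1981).

## 3 The Continuous Time Inventory Routing Problem

Let $N=\{1,\dots,n\}$ be the customers, let $0$ be the depot, and put $N_0=N\cup\{0\}$. Vehicles move on a set $A$ of arcs between distinct locations. Arc $(i,j)$ takes time $\tau_{ij}>0$ and costs $c_{ij}>0$. We assume neither symmetry nor the triangle inequality. Customer $i$ has usage rate $u_i>0$, capacity $C_i>0$ and initial inventory $I_i^0\in[0,C_i]$. There are $m\ge1$ vehicles of capacity $Q>0$, and the horizon is $H>0$.

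In a *plan*, every vehicle performs a sequence of *trips* from the depot back to the depot within $[0,H]$. Vehicles may wait at any location. A *visit* is a stay at a customer during a closed interval, possibly a single instant, in which the vehicle makes finitely many instantaneous deliveries. A plan must meet three requirements:

1. each trip delivers at most $Q$;
2. visits to the same customer occupy disjoint intervals;
3. the inventory of each customer $i$ stays in $[0,C_i]$ throughout $[0,H]$.

The CIRP asks for a plan of minimum travel cost. A *direct leg* is a move from one customer to another. The CIRP-OB is the case in which every arc touches the depot.

An instance is in *integral form* if the rates $u_i$ are integers and so are the durations
$$H,\qquad \tau_{ij},\qquad I_i^0/u_i,\qquad C_i/u_i,\qquad Q/u_i .$$
Every rational instance takes this form after a change of the units of time and product. We assume integral form from now on, and all bounds refer to the rescaled numbers. Put $U=\max_i u_i$ and $\tau_{\min}=\min_{(i,j)\in A}\tau_{ij}$.

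**Definition 1.** *A pair of integers $K\ge1$, $R\ge0$ is **admissible** if the instance is infeasible, or if some optimal plan has at most $K$ visits and at most $R$ direct legs.*

Every visit is preceded by a move lasting at least $\tau_{\min}$. Hence plans take finitely many cost values, and a feasible instance has an optimal plan. For the same reason, $K=R=\lceil mH/\tau_{\min}\rceil$ is always admissible. For the CIRP-OB, this $K$ is admissible with $R=0$.

## 4 Optimality Preserving Time Sets

### 4.1 Feasibility Check Model (FCM)

A *skeleton* specifies the trips of each vehicle in order, the visits of each trip in order, and the order of the visits at each customer. It must use arcs of $A$ and visit every customer with $I_i^0<u_iH$. The skeleton determines the cost.

For a visit $r$, let $i(r)$ be its customer and $r^-$ the preceding visit to that customer. Let $v_r$ and $w_r$ be its arrival and departure times. We describe quantities by *run-out times*: $\rho_r$ is the initial inventory plus everything delivered to $i(r)$ up to and including visit $r$, divided by $u_{i(r)}$. For the first visit to $i$, the symbol $\rho_{r^-}$ denotes the constant $I_i^0/u_i$. The FCM is the system

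$$
\begin{aligned}
&v_r\le w_r && \text{for all } r, &&\text{(1a)}\\
&w_{r^-}+\zeta\le v_r && \text{if } r \text{ is not the first visit to } i(r), &&\text{(1b)}\\
&v_r\le\rho_{r^-}\le\rho_r\le w_r+C_{i(r)}/u_{i(r)} && \text{for all } r, &&\text{(1c)}\\
&\rho_r\ge H && \text{if } r \text{ is the last visit to } i(r), &&\text{(1d)}\\
&v_{r'}=w_r+\tau_{i(r)i(r')} && \text{if } r' \text{ follows } r \text{ on a trip}, &&\text{(1e)}\\
&v_{r'}\ge w_r+\tau_{i(r)0}+\tau_{0i(r')} && \text{if } r \text{ ends a trip and } r' \text{ starts that vehicle's next}, &&\text{(1f)}\\
&v_r\ge\tau_{0i(r)},\quad w_{r'}\le H-\tau_{i(r')0} && \text{if a trip starts with } r \text{ and ends with } r', &&\text{(1g)}\\
&\textstyle\sum_{r\in P}u_{i(r)}(\rho_r-\rho_{r^-})\le Q && \text{for every trip } P. &&\text{(1h)}
\end{aligned}
$$

**Lemma 1.** *A skeleton belongs to a plan if and only if (1) has a solution with $\zeta>0$. Such a solution yields a plan whose visits are the intervals $[v_r,w_r]$ and whose deliveries occur only at their endpoints and at integer times.*

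*Proof.* The times and run-out times of a plan satisfy (1) for small $\zeta>0$.

Conversely, take a solution with $\zeta>0$ and consider a visit $r$ to customer $i$. At $v_r$, at $w_r$ and at each integer between them, deliver enough to raise the run-out time to $\min\{\rho_r,\ t+C_i/u_i\}$, where $t$ is the current time. These amounts are nonnegative, because $\rho_{r^-}\le v_r+C_i/u_i$ by (1b) and (1c), or by $I_i^0\le C_i$ for a first visit. They respect the capacity, and they sum to $u_i(\rho_r-\rho_{r^-})$.

Consecutive deliveries in the visit are at most $1\le C_i/u_i$ apart, and $\rho_r\ge w_r$ by (1b)–(1d). So the tank does not run out during the visit. It does not run out at other times, by (1c) and (1d). The remaining constraints give valid itineraries, loads and disjoint visits. □

### 4.2 Candidate Times

Fix an admissible pair $(K,R)$. Put $\Lambda=K(2U)^R$ and
$$
F=\begin{cases}[0,H]\cap\frac1K\mathbb Z, & R=0,\\[2pt] \{a/b\in[0,H]: a,b\in\mathbb Z,\ 1\le b\le\Lambda\}, & R\ge1,\end{cases}
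\qquad
B=\begin{cases}HK,&R=0,\\ H\Lambda^2,&R\ge1.\end{cases}\tag{2}
$$
Then $|F|\le B+1$. The set $F$ contains the integers of $[0,H]$ and is closed under integer shifts that stay in $[0,H]$.

**Theorem 1.** *Every feasible instance has an optimal plan in which all arrivals, departures and deliveries occur at times in $F$.*

*Proof.* Take the skeleton of an optimal plan with at most $K$ visits and $R$ direct legs. We may assume it has a visit. Maximize $\zeta$ subject to (1) and $\zeta\le1$. All other variables are bounded, so the maximum $\zeta^*$ is attained at a vertex. By Lemma 1, $\zeta^*>0$.

Call a row *simple* if, apart from its coefficient on $\zeta$, its nonzero entries are at most one $+1$ and at most one $-1$. For a trip with one visit, divide (1h) by the usage rate. Now every row is simple except the rows (1h) of trips with several visits, and all right-hand sides are integers. Without the column of $\zeta$, any matrix of simple rows is totally unimodular. That column has at most $K$ nonzero entries, all equal to one: at most $K-1$ from (1b) and one from $\zeta\le1$.

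Let $M$ be a nonsingular square matrix of rows that are tight at the vertex. The row (1h) of a trip $P$ is a combination of $|P|$ simple rows with weights at most $U$. Expand $\det M$ by linearity in each row that is not simple. This writes $\det M$ as a weighted sum of determinants of matrices with simple rows only. Each of these has absolute value at most $K$, by expansion along the column of $\zeta$. The total weight is at most
$$\prod_{P:\,|P|\ge2}|P|\,U\ \le\ \prod_{P:\,|P|\ge2}(2U)^{|P|-1}\ \le\ (2U)^R .$$
Thus $|\det M|\le\Lambda$. By Cramer's rule, every coordinate of the vertex has denominator at most $\Lambda$. If $R\ge1$, all $v_r$ and $w_r$ therefore lie in $F$.

If $R=0$, the same bound gives $\zeta^*\ge1/K$, so (1) is feasible with $\zeta$ fixed at $1/K$. This system is totally unimodular and has right-hand sides in $\frac1K\mathbb Z$. It therefore has a solution in $\frac1K\mathbb Z$.

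In both cases Lemma 1 gives a plan with its visit and delivery times in $F$. The times at the depot differ from visit times by integers, so they also lie in $F$. □

The algorithm never lists $F$. It only needs the neighbors in $F$ of given rationals, which continued fractions provide in time polynomial in the encoding lengths (Schrijver 1986, Chapter 6).

## 5 Lower Bound Model (LBM)

A *discretization* partitions $F$, separately for each location $i\in N_0$, into *cells* of consecutive elements. Number the cells of $i$ as $k=1,\dots,\kappa_i$ in order of time. Let $t_i^k$ and $\bar t_i^k$ be the smallest and largest elements of cell $k$, and put $t_i^{\kappa_i+1}=H$. The numbers $t_i^1,\dots,t_i^{\kappa_i}$ are the *time points* of $i$. Adding a time point splits a cell.

The network has a node $(i,k)$ for each cell. A *waiting arc* of cost zero joins $(i,k)$ to $(i,k+1)$. For $(i,j)\in A$, a *travel arc* of cost $c_{ij}$ joins $(i,k)$ to $(j,\ell)$ if some $t$ in the first cell has $t+\tau_{ij}$ in the second.

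Let $x_a\in\mathbb Z_+$ count the vehicles on arc $a$, and let $q_a$ be the product they carry. At a customer node, $y_i^k\ge0$ is the amount delivered and
$$z_i^k=I_i^0+\sum_{\ell\le k}y_i^\ell-u_it_i^k .$$
Write $\delta^+$ and $\delta^-$ for the outgoing and incoming arcs of a node. The LBM minimizes $\sum_a c_ax_a$ subject to

$$
\begin{aligned}
&x \text{ is a flow of value } m \text{ from } (0,1) \text{ to } (0,\kappa_0), &&&&\text{(3a)}\\
&q(\delta^-(i,k))-q(\delta^+(i,k))=y_i^k, && i\in N,\ k\le\kappa_i, &&\text{(3b)}\\
&0\le q_a\le Qx_a, && \text{for all arcs } a, &&\text{(3c)}\\
&u_i(t_i^{k+1}-t_i^k)\le z_i^k\le C_i+u_i(\bar t_i^k-t_i^k), && i\in N,\ k\le\kappa_i, &&\text{(3d)}\\
&x(\delta^+(i,k))\le1, && i\in N,\ \bar t_i^k=t_i^k. &&\text{(3e)}
\end{aligned}
$$

If $\kappa_0=1$, then (3a) asks for a circulation. Travel costs are positive, so a feasible LBM has an optimal solution.

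The upper bound in (3d) uses the last candidate time of the cell, where Lagos et al. (2022) use the next time point. The extra capacity therefore vanishes on a cell with one element.

The next statement allows temporary overfilling because Section 7 needs it.

**Proposition 1.** *Consider a schedule with all its times in $F$ that meets every requirement of a plan, except that the inventory of customer $i$ is only required to be at most $C_i$ just after the times $\bar t_i^k$. Then the LBM has a solution of the same cost. In particular, if the instance is feasible, the LBM is feasible and its value is at most the optimal cost.*

*Proof.* Map each move to the travel arc between the cells of its departure and arrival. Map each stay, including those at the depot, to the waiting arcs between the cells of its beginning and end. Let $y_i^k$ be the total delivered in the cell. On each arc, let each vehicle carry what it has yet to deliver on its trip. Then (3a)–(3c) hold and the cost is unchanged.

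The inventory just after $\bar t_i^k$ is $z_i^k-u_i(\bar t_i^k-t_i^k)$, which is at most $C_i$. The inventory just before $t_i^{k+1}$, or at $H$ for the last cell, is $z_i^k-u_i(t_i^{k+1}-t_i^k)$, which is nonnegative. This gives (3d).

A visit passes through the node of a cell $\{t\}$ only if its interval contains $t$. Visits are disjoint, so (3e) holds. The last assertion follows from Theorem 1. □

## 6 Dynamic Discretization Discovery Algorithm for the CIRP

We distinguish three kinds of *defect* in an LBM solution. Each defect has a correction that adds a new time point from $F$.

### 6.1 Correcting Travel Times

A *travel defect* is a travel arc from $(i,k)$ to $(j,\ell)$ with $x_a>0$ and $t_i^k+\tau_{ij}\ne t_j^\ell$. Let $t$ be a time in the first cell with $t+\tau_{ij}$ in the second.

- If $t_i^k+\tau_{ij}>t_j^\ell$, add the time point $t_i^k+\tau_{ij}$ at $j$. It is new because $t_j^\ell<t_i^k+\tau_{ij}\le t+\tau_{ij}\le\bar t_j^\ell$.
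- Otherwise, add $t_j^\ell-\tau_{ij}$ at $i$. It is new because $t_i^k<t_j^\ell-\tau_{ij}\le t\le\bar t_i^k$.

In both cases the point lies in $F$, since it is an integer shift of an element of $F$.

### 6.2 Correcting Storage Capacities and Visits

A *capacity defect* is a customer node with $z_i^k>C_i$. A *visit defect* is a customer node with $x(\delta^+(i,k))\ge2$. By (3d) and (3e), either defect implies $t_i^k<\bar t_i^k$. Add at $i$ the smallest element of $F$ greater than $(t_i^k+\bar t_i^k)/2$. It lies in $(t_i^k,\bar t_i^k]$, so it is new.

**Proposition 2.** *An LBM solution without defects yields a plan of the same cost.*

*Proof.* Give node $(i,k)$ the time $t_i^k$. Every arc with $x_a>0$ goes strictly forward in time, and every such travel arc lasts exactly its travel time. So $x$ decomposes into $m$ paths from $(0,1)$ to $(0,\kappa_0)$, which we take as itineraries. At most one path passes through each customer node. Hence visits to the same customer are disjoint.

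Deliver $y_i^k$ at time $t_i^k$. By (3b) and (3c), this amount is zero if no vehicle is present. Along a trip, $q$ starts at no more than $Q$, stays nonnegative, and falls by exactly the amounts delivered. So the trip delivers at most $Q$. The inventory just after $t_i^k$ is $z_i^k\le C_i$, and by (3d) it lasts until $t_i^{k+1}$. □

### 6.3 The Algorithm

**Algorithm 1** (DDD for the CIRP).

1. Choose an admissible pair $(K,R)$ and any discretization of $F$.
2. Solve the LBM. If it is infeasible, report that the instance is infeasible and stop.
3. If the solution has no defect, return the plan of Proposition 2.
4. Optionally, extract a skeleton of the same cost from the solution and solve the FCM. If it has a solution with $\zeta>0$, return the plan of Lemma 1.
5. Correct one or more defects and go to Step 2.

**Theorem 2.** *Consider any CIRP instance in integral form, feasible or not, and any admissible pair $(K,R)$. Whatever choices it makes, Algorithm 1 stops, and it returns an optimal plan or correctly reports infeasibility. It solves at most $(n+1)B+1$ LBMs, each with at most $B+1$ time points per location, where*
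$$B=HK\ \text{ if } R=0,\qquad B=HK^2(2U)^{2R}\ \text{ if } R\ge1 .$$
*In particular, every CIRP-OB instance can be solved with $B=H\lceil mH/\tau_{\min}\rceil$.*

*Proof.* Each location starts with at least one time point and never has more than $|F|\le B+1$. Every execution of Step 5 adds a time point, so Step 5 is executed at most $(n+1)B$ times. If the algorithm stops in Step 2, the instance is infeasible by Proposition 1. Otherwise it returns a plan whose cost equals the LBM value, and this plan is optimal by Proposition 1. □

## 7 Lower Bounds on the Number of Time Points

### 7.1 Routes with Two Stops

For out-and-back routes, the bound in Theorem 2 is polynomial in $n$, $m$ and $H$. No such bound holds once a route may serve two customers.

**Theorem 3.** *For every integer $p\ge7$ there is a family of feasible instances in integral form with $n=4p+1$ customers, $m=n+1$ vehicles and $U=p+1$. The instances differ only in their travel times, and all their data are integers of size $O(p^4)$. The networks are complete, times and costs are symmetric and satisfy the triangle inequality, and every trip has at most two visits. Moreover:*

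*(a) For one instance in the family and every admissible $(K,R)$, the LBM value is below the optimal cost unless some customer has more than $(p+1)^p$ time points.*

*(b) If a finite set $G\subset[0,H]$ contains, for every instance in the family, the arrival and departure times of some optimal plan, then $2|G|^2\ge(p+1)^{p-1}$.*

*Sketch of Proof.* The customers lie on a ring, and a cheap plan must move one vehicle along each link. Vehicle capacities multiply a shift in time by $(p+1)/p$ on one half of the ring and by $p/(p+1)$ on the other. Integer travel times can then make the ring inconsistent by exactly $(p+1)^{-p}$. The schedule can be shifted continuously, so the relaxation can place this error in any cell that is wide enough. The complete proof is in Appendix A. □

The pair $(K,R)=(2n+2,n+1)$ is admissible for these instances. Theorem 2 therefore gives $2^{O(n\log n)}$ time points, and part (a) shows that $2^{\Omega(n\log n)}$ can be necessary under any refinement rule. Part (b) shows that a better choice of $F$ cannot remove the exponential factor if $F$ depends only on $H,K,R,U$.

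### 7.2 Out-and-Back Routes

For the CIRP-OB, the step $1/K$ is nearly the largest possible, and the number of time points can grow linearly with $H$.

**Proposition 3.** *For every $K\ge2$, some CIRP-OB instance in integral form has an optimal plan with $K$ visits, but no plan on a uniform grid of step greater than $1/(K-1)$.*

*Proof.* Take one customer at travel time $K$, with $u_1=Q=1$, $I_1^0=K+1$, $C_1=H=2K+1$ and $m=K$. At least $K$ disjoint visits are needed, all within $[K,K+1]$. Any $K$ distinct instants in that interval suffice. □

**Proposition 4.** *For every integer $H\ge6$, there is an infeasible CIRP-OB instance in integral form with two customers and one vehicle whose LBM is feasible unless some customer has at least $H-4$ time points.*

*Proof.* Let all travel times and rates be $1$. Put $Q=C_2=H$, $I_2^0=H-2$, $C_1=3$ and $I_1^0=1$. The vehicle must be at customer 1 at time 1, and must reach customer 2 by time $H-2$. Its last departure from customer 1 before then is at some time $w\le H-4$. That tank is empty by $w+3<H$, and the vehicle cannot return before $w+4$. So the instance is infeasible.

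For an integer $w\in[1,H-5]$, let the vehicle keep customer 1 supplied from time 1 and leave it at time $w$ with inventory 4. It delivers 2 units to customer 2 at time $w+2$. It then returns to customer 1 at time $w+4$ and supplies the remaining need by time $H-1$. The only violation is an overfilled tank during $[w,w+1)$. By Proposition 1, the LBM is feasible if $w$ and $w+1$ share a cell at customer 1. □

### 7.3 Refinement with a Tolerance

The lower bound model of Lagos et al. (2022, Section 6) makes three relaxations. It rounds arrivals down to time points, allows $z_i^k\le C_i+u_i(t_i^{k+1}-t_i^k)$, and drops the single-vehicle constraints. Their algorithm restores some of the latter as it proceeds. We call this their *basic model*.

**Proposition 5.** *There is a feasible CIRP-OB instance with three customers on which Algorithm 4 of Lagos et al. (2022), run with its prescribed initial time points and the basic model, returns no solution for any $\epsilon>0$.*

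The proof is in Appendix A. In the example, a cheap schedule fails only because two vehicles meet at one instant. The enlarged capacity lets one of them run a time point early, however fine the discretization is. We make no claim about the model with the optional inequalities of their Sections 6.1–6.3, which the proof of their Theorem 3 does not use.

## 8 Discussion and Future Research

DDD is exact for the CIRP with arbitrary routes, and it needs no tolerance. The worst-case size of its discretization is governed by the number of direct legs. Without them, the constraints on a fixed skeleton are totally unimodular. With them, the precision required can be exponential even when each route has only two stops.

Our bounds count integer programs and time points, and they assume exact arithmetic. They are not bounds on running time; the CIRP-OB is already strongly NP-hard (Lagos et al. 2022). We report no computational experiments.

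The constants in the exponents of Theorems 2 and 3 do not match, and Theorem 3 uses rates that grow with $n$. It would be interesting to determine the exact growth, and to learn whether natural valid inequalities remove the obstruction in Theorem 3(a). Holding costs are also open, since they make the objective nonlinear in the variables of (1).

## Appendix A - Mathematical Proofs

### A.1 The Instances of Theorem 3

Fix $p\ge7$ and put
$$\gamma=40p(p+1),\quad L=2p\gamma,\quad T=5p\gamma,\quad H=L+T,\quad Q=(2p+1)(T/2+\gamma).$$
The $n=4p+1$ customers lie on a ring in the order $o,a_1,b_1,\dots,a_{2p},b_{2p}$. We also write $b_0=a_{2p+1}=o$. The pairs $(a_\ell,b_\ell)$, $1\le\ell\le2p$, are the *short links*. The pairs $(b_\ell,a_{\ell+1})$, $0\le\ell\le2p$, are the *long links*. Put $s_o=0$, and $s_{a_\ell}=\gamma$, $s_{b_\ell}=-\gamma$ for $1\le\ell\le2p$.

The rates are $u_o=p+1$ and
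$$(u_{a_\ell},u_{b_\ell})=(p+1,\,p)\ \text{ for } \ell\le p,\qquad (u_{a_\ell},u_{b_\ell})=(p,\,p+1)\ \text{ for } \ell>p .$$
Every customer has $I_i^0=C_i=u_iL$, and so needs $u_iT$ units. Since $(p+1)T-Q=(p/2-1)\gamma>0$, each of the $2p+1$ customers of rate $p+1$ needs at least two visits.

An instance is specified by integers $e_0,\dots,e_{2p}$ with $|e_0|\le p^2$ and $|e_\ell|\le p$ for $\ell\ge1$. Its symmetric travel times are

- $L$ between the depot and any customer;
- $L-3\gamma$ on a short link;
- $L+s_j-s_i+e_\ell$ on the long link $(i,j)=(b_\ell,a_{\ell+1})$, which is greater than $L$;
- $(3p+1)\gamma$ between any other two customers.

Arcs that touch the depot cost $n$, and all others cost $1$. There are $m=n+1$ vehicles.

Both $\gamma$ and $T/2$ are multiples of $p(p+1)$, so the instance is in integral form. All travel times lie in $[(2p-3)\gamma,(3p+1)\gamma]$, and $3p+1\le2(2p-3)$, so the triangle inequality holds.

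Since $4L>H$, each vehicle makes at most one trip. Visits take place in $[L,T]$, an interval of length $3p\gamma$. Hence a direct leg must follow a link. Since $2(2p-3)>3p$, a trip has at most one direct leg. A plan with $n$ trips thus costs at most $2n^2+n$, while a plan with $n+1$ trips costs at least $2n^2+2n$.

Every instance has a plan with $n+1$ trips. For each short link, send two vehicles in opposite directions. Each stays at its first customer during $[L,T/2]$ and at its second from arrival until $T$. Serve $o$ by two out-and-back trips with visits $[L,T/2]$ and $[T/2+L,T]$. Let every visit to $i$ deliver $u_iT/2$. These choices satisfy (1) with $\zeta>0$.

Finally, put $\mu=p/(p+1)$ and
$$g_\ell=\mu^{\min\{\ell,\,2p-\ell\}}\quad(0\le\ell\le2p),\qquad E=\sum_{\ell=0}^{2p}g_\ell e_\ell .$$
Then $1/3<g_\ell\le1$, $g_0=g_{2p}=1$, and $g_\ell/g_{\ell-1}=u_{b_\ell}/u_{a_\ell}$. We use variables $\xi_i$, the associated numbers $\varphi_i=T/2+s_i+\xi_i$, and the inequalities
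$$g_{\ell-1}\,\xi_{a_\ell}\le g_\ell\,\xi_{b_\ell}\quad(1\le\ell\le2p),\qquad\qquad \xi_{b_\ell}+e_\ell\le\xi_{a_{\ell+1}}\quad(0\le\ell\le2p).\tag{4}$$

**Lemma 2.** *Every plan has at least $n$ trips. If a plan has exactly $n$ trips, then $E\le0$. If also $E=0$, there is a $\xi$ that satisfies (4) with equality throughout, such that the arrival and departure times of the plan include both $\varphi_o$ and $\varphi_{b_p}$, or both $H-\varphi_o$ and $H-\varphi_{b_p}$.*

*Proof.* Each tank first empties at time $L$, the earliest possible arrival time. By (1c) and (1d), the last visit to each customer ends no earlier than $H-L=T$, the latest possible departure time. So every customer has a vehicle present at time $L$ and at time $T$. This requires $n$ trips.

Suppose there are exactly $n$. The trip that starts at customer $i$ ends at a customer $\pi(i)$, and $\pi$ is a permutation. Each $\pi(i)$ is $i$ or a neighbor of $i$ on the ring. If $\pi(i)=i$, then $i$ has a single visit. Otherwise it has exactly two.

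In the latter case, let $u_if_i$ be the amount delivered in the first visit. By (1c) and (1d), this visit ends no earlier than $f_i$. The second visit begins no later than $L+f_i$ and delivers at least $u_i(T-f_i)$. For $j=\pi(i)\ne i$, it follows that
$$f_i+\tau_{ij}\le L+f_j,\qquad u_if_i+u_j(T-f_j)\le Q.\tag{5}$$

Customer $o$ needs two visits, so $\pi(o)\ne o$. If $\pi$ exchanged $o$ with a neighbor $j$, adding the first inequality of (5) for the two trips would give $\tau_{oj}\le L$. This is false, since both links at $o$ are long. The cycle of $\pi$ through $o$ therefore has length at least three, so it is the whole ring, in one of its two directions.

If $\pi$ follows the listed order, define $\xi$ by $\varphi_i=f_i$. Otherwise define it by $\varphi_i=T-f_i$. In both cases, (5) gives for every link $(i,j)$
$$\varphi_i+\tau_{ij}\le L+\varphi_j,\qquad u_i\varphi_i+u_j(T-\varphi_j)\le Q .$$
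On a short link, the second inequality reads $u_{a_\ell}\xi_{a_\ell}\le u_{b_\ell}\xi_{b_\ell}$. On a long link, the first reads $\xi_{b_\ell}+e_\ell\le\xi_{a_{\ell+1}}$. Thus (4) holds. Multiply the inequality of long link $\ell$ by $g_\ell$ and add all the inequalities. The variables cancel, leaving $E\le0$.

If $E=0$, every inequality in (4) is tight. Consider a long link $(i,j)$. In the forward direction, tightness forces the vehicle on it to leave $i$ at time $f_i=\varphi_i$. In the reverse direction, it forces that vehicle to reach $i$ at time $L+f_i=H-\varphi_i$. Apply this to $i=b_0=o$ and $i=b_p$. □

**Lemma 3.** *Suppose $0\le\theta\le\theta+E\le1$. There is a schedule with $n$ trips that meets every requirement of a plan, except that the inventory of $o$ exceeds $C_o$ during $[T/2+\theta,\ T/2+\theta+E)$. If $\theta$ is an integer multiple of $(p+1)^{-p}$, all its times have denominator at most $(p+1)^p$.*

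*Proof.* Put $\xi_{a_1}=\theta+e_0$. Define the other $\xi_i$ in ring order by imposing equality in (4) on every link except $(o,a_1)$. Then
$$g_\ell\,\xi_{b_\ell}=\theta+\sum_{h<\ell}g_he_h,\qquad g_\ell\,\xi_{a_{\ell+1}}=\theta+\sum_{h\le\ell}g_he_h\qquad(1\le\ell\le2p).\tag{6}$$
In particular $\xi_o=\theta+E$, and $|\xi_i|\le3(1+3p^2)\le\gamma/4$ for all $i$.

Put $w_i=\varphi_i$ for $i\ne o$, and $w_o=\varphi_o-E=T/2+\theta$. For each link $(i,j)$, one vehicle stays at $i$ during $[L,w_i]$ and delivers $u_i\varphi_i$. It then stays at $j$ during $[w_i+\tau_{ij},T]$ and delivers $u_j(T-\varphi_j)$. We check (1).

*Times.* Every $w_i$ and $\varphi_i$ is within $5\gamma/4$ of $T/2$. Hence $L\le w_i$ and $L+\varphi_j\le T$. On a long link, $w_i+\tau_{ij}=L+\varphi_j$. On a short link, $w_i+\tau_{ij}\le L+\varphi_j$, since $w_i-\varphi_j\le5\gamma/2$. So each second visit begins by the run-out time $L+\varphi_j$, and by time $T$. It begins strictly after $w_j$, because $\tau_{ij}\ge11\gamma$.

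*Loads.* On a short link the load is exactly $Q$. On a long link $\varphi_j-\varphi_i\ge\gamma/2$, so the load is at most
$$(p+1)(T-\gamma/2)=Q-3\gamma/2 .$$

*Tanks.* The run-out time after a second visit is $H=T+C_i/u_i$. After a first visit it is $L+\varphi_i$, which equals $w_i+C_i/u_i$ for $i\ne o$ and exceeds that value by $E$ for $i=o$.

Make the deliveries as in Lemma 1, and add the remaining $u_oE$ units at $o$ at time $w_o$. The only violation is the one stated.

Suppose now that $\theta\in(p+1)^{-p}\mathbb Z$. The right-hand sides of (6) then lie in $(p+1)^{-p}\mathbb Z$. Dividing by $g_\ell=\mu^d$, where $d\le p$, gives a denominator that divides $p^d(p+1)^{p-d}\le(p+1)^p$. Every time in the schedule is an integer, or an integer shift of $\theta$ or of some $\xi_i$. □

**Proof of Theorem 3.** The family consists of all the instances above.

(a) Let $\eta=(p+1)^{-p}=(1-\mu)^p$. The binomial theorem writes $\eta$ as an integer combination of $\mu^0,\dots,\mu^p$. For $\ell=p,p-1,\dots,1$ in turn, use $(p+1)\mu^\ell=p\mu^{\ell-1}$ to bring the coefficient of $\mu^\ell$ into $\{0,\dots,p\}$. This gives $\eta=\sum_{\ell=0}^pe_\ell\mu^\ell$ with integer coefficients, and necessarily $-p^2\le e_0\le0$. Put $e_\ell=0$ for $\ell>p$. Then $E=\eta>0$.

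By Lemma 2, every plan for this instance has $n+1$ trips and so costs at least $2n^2+2n$. Every plan also has at least $n+2p+1$ visits, and hence at least $2p$ direct legs. Therefore every admissible pair has $R\ge2p$, and $F$ contains all fractions in $[0,H]$ with denominator at most $(p+1)^p$.

Suppose that $T/2+h\eta$ and $T/2+(h+1)\eta$ lie in the same cell of $o$, for some integer $0\le h<1/\eta$. Apply Lemma 3 with $\theta=h\eta$. The schedule has its times in $F$, and no cell of $o$ has its largest element in the interval of overfilling. By Proposition 1, the LBM value is at most $2n^2+n$, which is below the optimal cost.

Thus the LBM can reach the optimal cost only if the $(p+1)^p+1$ times $T/2+h\eta$, $0\le h\le1/\eta$, lie in different cells of $o$.

(b) Choose $e_1,\dots,e_{p-1}\in\{0,\dots,p\}$ freely. Put $e_{2p-\ell}=-e_\ell$ for $1\le\ell<p$, and $e_0=e_p=e_{2p}=0$. Then $E=0$, so Lemma 3 gives a plan with $n$ trips. Every optimal plan therefore has $n$ trips.

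By Lemma 2, two elements of $G$ and a choice of direction determine $\xi_o$ and $\xi_{b_p}$. Equality in (4) gives
$$\mu^p\xi_{b_p}-\xi_o=\sum_{\ell=1}^{p-1}e_\ell\mu^\ell .$$
The $(p+1)^{p-1}$ choices of $e$ give different sums. Indeed, suppose that $e\ne e'$ give the same sum, and let $h\le p-1$ be the largest index at which they differ. Multiplying the difference of the sums by $(p+1)^h$ shows that $p+1$ divides $p^h(e_h-e'_h)$. This is impossible, since $0<|e_h-e_h'|\le p$. Hence $2|G|^2\ge(p+1)^{p-1}$. □

### A.2 Proof of Proposition 5

Take $H=8$, $m=2$ and $Q=7$, with costs equal to the symmetric travel times and the following customers.

| $i$ | $\tau_{0i}$ | $u_i$ | $C_i$ | $I_i^0$ |
|---|---|---|---|---|
| 1 | 1 | 1 | 5 | 1 |
| 2 | 1 | 1 | 5 | 3 |
| 3 | 2 | 7 | 42 | 42 |

*The optimal cost is 14.* The customers need at least $1$, $1$ and $2$ visits. These cost 12, and any further visit costs at least 2.

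With exactly these visits, (1c) and (1d) force the visit to customer 1 to cover $[1,3]$ and the visit to customer 2 to cover time 3. Both vehicles are thus occupied at time 3. Neither can have completed a trip to customer 3 by then. Both must therefore visit customer 3 afterwards, arriving no earlier than time 6 and leaving no later than time 6. This is forbidden.

A plan of cost 14 exists. One vehicle delivers 5 units to customer 1 at time 1, then 5 units to customer 2 at time 3, then 7 units to customer 3 at time 6. The other delivers 7 units to customer 3 at time 2, then 2 units to customer 1 at time 5.

*The basic model always has a solution of cost 12.* The prescribed initial time points include $0$ and $H$ everywhere, $I_i^0/u_i$ at customer $i$, and $I_i^0/u_i-\tau_{0i}$ at the depot. So customers 1, 2 and 3 have the points $1$, $3$ and $6$, respectively, and the depot has $0,2,4,8$. Points are never removed.

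Let $S_i^k$ be the initial inventory plus the deliveries up to and including time point $t_i^k$. The inventory constraints of the basic model read
$$u_it_i^{k+1}\le S_i^k\le C_i+u_it_i^{k+1}.\tag{7}$$

The first vehicle leaves the depot at time 2, delivers 5 units to customer 2 at time 3, and returns at time 4. It then delivers 7 units to customer 3 at time 6 and returns at time 8.

The second vehicle reaches customer 1 at time 1 and stays until $t$, the last time point of that customer below 3. It fills the tank at each time point in $[1,t)$, and at $t$ it delivers the rest of its 7 units. From then on $S_1^k=8$ and $t_1^{k+1}\ge3$, so (7) holds.

This vehicle returns to the depot at a time point at most $t+1<4$. It leaves again at the last depot point $s$ below 4, and $s\ge2$. It reaches customer 3 at the last time point $t'\le s+2<6$, delivers 7 units and returns at once. The time point after $t'$ exceeds 4. The value $S_3^k$ is 42 before $t'$, is 49 from $t'$ until just before 6, and is 56 from 6 on. So (7) holds at customer 3, and it clearly holds at customer 2.

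No customer node carries two vehicles, so every single-vehicle constraint the algorithm may add is satisfied. In every iteration the model therefore has value at most 12. The algorithm returns a solution only when it finds a plan whose cost equals that value. No such plan exists, whatever the value of $\epsilon$. □
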